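# Absolute regularity of subcritical linear Poisson autoregressions with a trend is determined by their correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear Poisson autoregressions of arbitrary, possibly infinite, order with non-negative time-varying coefficients. We assume only that the deterministic trend is bounded away from zero and that the expected progeny of an event is uniformly bounded. We prove that every coefficient of absolute regularity equals, up to constant factors, the Hilbert–Schmidt norm of the correlation matrix between past and future, truncated at one. The constants depend only on the two assumed bounds. It follows that a stationary INARCH($\infty$) process with positive intercept and $\sum_j h_j<1$ is absolutely regular if and only if $\sum_j jh_j^2<\infty$. This condition remains sufficient under non-decreasing trends, also for contractive nonlinear intensities bounded below by the trend. A non-monotone trend, however, can destroy absolute regularity.

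*2020 Mathematics Subject Classification:* Primary 60G10; secondary 60J80, 62M10.

## 1. Introduction

In a Poisson autoregression, the count at time $t$ is conditionally Poisson distributed, with an intensity that depends on earlier counts. Such models are used for infections, insurance claims and transactions. Much of their asymptotic theory rests on absolute regularity ($\beta$-mixing), which was established for contractive INGARCH(1,1) processes by Neumann (2011) and for semi-contractive models of finite order by Doukhan and Neumann (2019).

Doukhan, Leucht and Neumann (2022) found that stationarity is not needed: a contractive linear INGARCH(1,1) process is absolutely regular at a geometric rate, however large and irregular its deterministic trend may be. Their proof couples two copies of the process step by step, and it gives upper bounds. It leaves open how large the mixing coefficients really are. It also leaves open whether insensitivity to the trend is a consequence of contraction or a peculiarity of short memory.

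We answer both questions for subcritical linear models with non-negative coefficients and a deterministic trend bounded away from zero. For every order, every time-variation of the coefficients and every such trend,
$$
\beta\big(\sigma(Y_s: s\le k),\sigma(Y_t: t\ge k+n)\big)\;\asymp\;\min\Big\{1,\Big(\sum_{s\le k}\sum_{t\ge k+n}\operatorname{corr}(Y_s,Y_t)^2\Big)^{1/2}\Big\}.
$$
The counts therefore mix as fast as the Gaussian process with the same covariances, and no faster. This is not a normal approximation, since it holds equally when most counts are zero. The formula gives a necessary and sufficient condition for absolute regularity. It shows that contraction alone is not enough, and that a trend can both create and destroy the property.

Section 2 contains the assumptions, the main results and an outline of the method. Section 3 treats INARCH($\infty$), INGARCH(1,1) and network models. Earlier work is discussed in Section 4, and a consequence for trend testing is given in Section 5. The proofs are collected in Section 6.

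## 2. Assumptions and main results

Let $(Y_t)_{t\in\mathbb N_0}$ satisfy
$$
Y_t\mid\mathcal F_{t-1}\sim\operatorname{Pois}(\lambda_t),\qquad \lambda_t=c_t+\sum_{s=0}^{t-1}h_{ts}Y_s, \tag{2.1}
$$
where $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$. The *trend* $c=(c_t)$ and the coefficients $h_{ts}\ge0$ are non-random. Put $h_{ts}=0$ for $t\le s$, and let
$$
H=(h_{ts}),\qquad R=(r_{ts})=\sum_{l\ge0}H^l,\qquad m_t=\mathbb EY_t=(Rc)_t .
$$
Thus $r_{ts}$ is the expected number of events at time $t$ caused, directly or indirectly, by one event at time $s$. We assume that the following conditions hold for some $M\ge2$.

**(A1)** $\ c_t\ge 1/M$ for all $t$.

**(A2)** $\ \sum_t r_{ts}\le M$ for all $s$.

Condition (A2) holds if $\sum_th_{ts}\le1-1/M$ for all $s$. It also allows this reproduction number to exceed one temporarily. No upper bound, monotonicity or smoothness is required of the trend.

For $k\in\mathbb N_0$ and $B\subseteq\{k+1,k+2,\dots\}$, let $\beta(k,B)$ be the total variation distance between the joint law of $(Y_0,\dots,Y_k)$ and $Y_B=(Y_t)_{t\in B}$ and the product of their laws. The coefficients of absolute regularity are
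$$
\beta^Y(k,n)=\beta(k,\{k+n,k+n+1,\dots\}),\qquad \beta^Y(n)=\sup_k\beta^Y(k,n),
$$
and the process is absolutely regular if $\beta^Y(n)\to0$. Set
$$
\kappa(k,B)^2=\sum_{s\le k}\sum_{t\in B}\operatorname{corr}(Y_s,Y_t)^2\in[0,\infty].
$$
Unless stated otherwise, $C$ denotes a constant that depends only on $M$ and may change from line to line. We write $x\asymp y$ if $x/C\le y\le Cx$.

**Theorem 2.1.** *Suppose that (2.1), (A1) and (A2) hold. Then, for all $k$ and all $B\subseteq\{k+1,k+2,\dots\}$,*
$$
\beta(k,B)\asymp\min\{1,\kappa(k,B)\}\qquad\text{and}\qquad \beta(k,B)\ge1-C\kappa(k,B)^{-2}. \tag{2.2}
$$
*Moreover,*
$$
\kappa(k,B)^2\asymp\sum_{s\le k}\sum_{t\in B}r_{ts}^2\,\frac{m_s}{m_t}. \tag{2.3}
$$

*Remark 1.* The total variation distance between $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ is within absolute constant factors of $\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}$, where $\|\cdot\|_F$ is the Frobenius norm (Devroye, Mehrabian and Reddad, 2018). By Lemma 6.1 below, the correlation matrix of $(Y_t)$ and its inverse are bounded operators. Hence $\beta(k,B)$ is of the same order as for the Gaussian process with the same covariances.

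*Remark 2.* Neither assumption can simply be dropped. If $c_0=c_1=\varepsilon$ and $h_{10}=1/2$, then $\operatorname{corr}(Y_0,Y_1)=1/\sqrt7$, whereas $\beta(0,\{1\})\le2\varepsilon$. If $\lambda_0=\lambda_1=1$ and $\lambda_2=1+KY_0+K^2Y_1$, then $\operatorname{corr}(Y_0,Y_2)\le1/K$, whereas the covariance of the events $\{Y_0=0\}$ and $\{Y_2=0\}$ tends to $e^{-3}-e^{-4}$ as $K\to\infty$.

The central step concerns the effect of a change of the trend on an arbitrary part of the data. For a finite set $B$ and a vector $w\ge0$, let $P_w$ be the law of $Y_B$ when the trend is $w$. Let $d_H(P,Q)^2=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, and recall that $d_{TV}\le d_H$.

**Proposition 2.1.** *Under (A1) and (A2), for every finite $B\subset\mathbb N_0$ and every $w\ge0$,*
$$
d_H(P_{c+w},P_c)^2\le C\sum_{t\in B}\frac{(Rw)_t^2}{m_t}.
$$

Here $Rw$ is the resulting shift of the means. So an increase of the trend is visible in $Y_B$ only to the extent that it is visible in $\mathbb EY_B$.

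The usual coupling bound adds up all discrepancies between two copies of the process. This leads to sums of the $r_{ts}$, which may diverge when (2.3) is small. To obtain squares, we proceed in three steps.

1. We expand the effect of one additional event along its lines of descent. Lines ending at different times give orthogonal contributions.
2. Each line carries side branches, which must be hidden in the noise of the process. By infinite divisibility we can give every side branch its own independent share of this noise. A stopping rule keeps the total demand bounded. This proves Proposition 2.1.
3. A Poincaré inequality adds up the effects of all past events in quadrature. The resulting Hellinger bound, combined with fourth moments of a bilinear statistic, also yields the lower bound.

A variant of the third step applies to nonlinear intensities. For a sequence $h_j\ge0$, $j\ge1$, define
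$$
r_0=1,\qquad r_j=\sum_{i=1}^jh_ir_{j-i},\qquad K_n^2=\sum_{j\ge n}(j-n+1)\,r_j^2. \tag{2.4}
$$

**Theorem 2.2.** *Let $Y_t\mid\mathcal F_{t-1}\sim\operatorname{Pois}(f_t(Y_0,\dots,Y_{t-1}))$, where*
$$
|f_t(y)-f_t(y')|\le\sum_{s<t}h_{t-s}|y_s-y_s'|,\qquad L=\sum_jh_j<1 .
$$
*Suppose that $f_t\ge c_t$ and $f_t(0,\dots,0)\le Kc_t$, for a constant $K$ and a positive non-decreasing sequence $(c_t)$. Then, with $C$ depending only on $L$, $K$ and $c_0$,*
$$
\beta^Y(k,n)^2\le CK_n^2+\frac{C}{\sqrt{c_k}}\sum_{j=1}^{n-1}\Big(\sum_{i\ge j}r_i^2\Big)\Big(\sum_{i\ge n-j}r_i\Big).
$$
*In particular, $(Y_t)$ is absolutely regular if $\sum_jjh_j^2<\infty$.*

The last condition cannot be weakened, by Corollary 3.1(i) below. It holds automatically if $(h_j)$ is non-increasing, because then $jh_j\le1$.

## 3. Examples

### 3.1. Linear Poisson-INARCH($\infty$) processes

Let $h_{ts}=h_{t-s}$ with $L=\sum_jh_j<1$. Then $r_{ts}=r_{t-s}$, as in (2.4), and (A2) holds.

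**Corollary 3.1.** *Suppose that $\inf_tc_t>0$.*

*(i) If $(c_t)$ is non-decreasing and $c_{t+1}/c_t\to1$, then $\beta^Y(n)\asymp\min\{1,K_n\}$. The process is absolutely regular if and only if*
$$
\sum_{j\ge1}j\,h_j^2<\infty, \tag{3.1}
$$
*and otherwise $\beta^Y(n)=1$ for all $n$. The same holds for the two-sided stationary version with constant $c_t$.*

*(ii) If $c_{t+1}\ge gc_t$ for some $g>1$ and all $t$, then $\beta^Y(n)=O(g^{-n/2})$, whether or not (3.1) holds.*

*(iii) With the supremum taken over all trends with $c_t\ge1$,*
$$
\frac1C\sum_{j\ge n}r_j\;\le\;\sup_c\,\beta^Y(n)^2\;\le\;C\sum_{j\ge n}\sup_{i\ge j}r_i .
$$
*The right-hand side tends to zero if $(h_j)$ is non-increasing.*

*(iv) If $h_j$ is of exact order $j^{-1-\alpha}$, $\alpha>0$, then $\beta^Y(n)$ is of exact order $n^{-\alpha}$ in the setting of (i), and $\sup_c\beta^Y(n)$ is of exact order $n^{-\alpha/2}$.*

For instance, let $h_{2^i}=2^{-i/2}/4$ for $i\ge1$, and $h_j=0$ otherwise. This contractive model is not absolutely regular under a constant or an increasing polynomial trend. Under an exponential trend it mixes geometrically. The opposite effect also occurs.

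**Corollary 3.2.** *Let $h_{2^i}=2^{-3i/4}/4$ for $i\ge1$, and $h_j=0$ otherwise. The process is absolutely regular for every positive non-decreasing trend. However, there is a trend with $1\le c_t\le1+\sqrt{2t}$ for which $\beta^Y(n)=1$ for all $n$.*

Thus the insensitivity to the trend found by Doukhan, Leucht and Neumann (2022) does not extend to all contractive linear models, not even to those that are mixing in the stationary regime.

### 3.2. Linear Poisson-INGARCH(1,1) processes

Let $\lambda_{t+1}=a_tY_t+b_t\lambda_t+z_t$, where $a_t,b_t\ge0$, and where $\lambda_0$ and the $z_t$ are non-random and bounded away from zero. This is a special case of (2.1), with
$$
r_{ts}=a_s\prod_{s<u<t}(a_u+b_u),\qquad t>s.
$$
Condition (A2) holds if $\sup_t(a_t+b_t)<1$. It also holds for periodic coefficients if the product of $a_t+b_t$ over one period is less than one. In both cases Theorem 2.1 gives the order of every $\beta^Y(k,n)$.

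### 3.3. Multivariate and network processes

Consider $d$ count series that are conditionally independent given the past, with intensity vector $\lambda_t=c_t+\sum_{j=1}^tH_jY_{t-j}$ and non-negative matrices $H_j$. Enumerating the pairs (time, component) lexicographically gives (2.1). Condition (A2) holds if $\sum_jH_j$ has spectral radius less than one. The dimension enters the constants only through $M$.

As an example, take a network model in the sense of Armillotta and Fokianos (2024),
$$
\lambda_0=c_0\mathbf 1,\qquad \lambda_t=c_t\mathbf 1+aWY_{t-1}.
$$
Assume that $0<a<1$, that $W$ is doubly stochastic, and that the scalar trend is as in Corollary 3.1(i). All components then have the same mean. As in the proof of that corollary, the supremum over $k$ of the sum in (2.3) is $\sum_{j\ge n}(j-n+1)a^{2j}\|W^j\|_F^2$. Since $\|W^j\|_F$ is non-increasing in $j$,
$$
\beta^Y(n)\asymp\min\{1,\,a^n\|W^n\|_F\},
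$$
with constants that depend only on $a$ and $c_0$, and not on the network or its size.

## 4. Relation to previous work and open questions

The closest results are those of Doukhan, Leucht and Neumann (2022) and their multivariate extension by Debaly, Neumann and Truquet (2023). Both papers give geometric upper bounds for models of order (1,1). For explosive trends, the latter requires $\sqrt A+2\sqrt B$ to have spectral radius less than one, where $A$ and $B$ are the coefficient matrices and the roots are taken entrywise. Both papers allow random covariates, which we do not. Lu and Zhu (2026) study mixing rates of stationary softplus INGARCH models, including a unit-root case.

For infinite memory, Truquet (2023) bounds strong mixing coefficients by coupling. For stationary linear Hawkes processes, the continuous-time analogue of Section 3.1 (Kirchner, 2016), Cheysson and Lang (2022) and Boly, Cheysson and Nguyen (2023) prove strong mixing when the kernel has a moment of order greater than one. For a kernel of order $j^{-1-\alpha}$ this needs $\alpha>1$ and gives an exponent below $\alpha-1$. In discrete time, Corollary 3.1 gives the exact exponent $\alpha$, for all $\alpha>0$ and for the larger coefficient $\beta$. Upper bounds on $\beta$ for point processes in terms of intensity functions are given by Poinas (2019).

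Characterizations of absolute regularity by a Hilbert–Schmidt condition are classical for Gaussian processes. Condition (3.1) is the analogue of the Ibragimov–Solev criterion; see Ibragimov and Rozanov (1978, Chapter IV). Hellinger distances were used to replace summability by square summability in the work of Johansson and Öberg (2003) on $g$-measures. Our proof uses the cluster representation of Hawkes and Oakes (1974), and the expansion along lines of descent is related to the spine decomposition of Lyons, Pemantle and Peres (1995).

We do not know whether the second term in Theorem 2.2 can be removed. Other open extensions of Theorem 2.1 concern random covariates, interlaced index sets and continuous time.

## 5. Testing for a trend from an incomplete record

Doukhan, Leucht and Neumann (2022) test for a trend by means of a linear statistic. For two simple hypotheses, Proposition 2.1 shows that linear statistics lose at most a constant factor in signal strength, whatever the pattern of missing data.

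Suppose that $H$ is known and that only $Y_B$ is observed, where $B$ is finite. We test the trend $c$ against $c+w$, where $0\le w\le c$. Put
$$
\Delta^2=\sum_{t\in B}\frac{(Rw)_t^2}{m_t},\qquad S=\sum_{t\in B}\frac{(Rw)_t}{m_t}(Y_t-m_t).
$$

**Corollary 5.1.** *Under (A1) and (A2), the two error probabilities of any test add up to at least $1-C\Delta$. For the test that rejects when $S>\Delta^2/2$, they add up to at most $C/\Delta^2$.*

## 6. Proofs

The quantities in (2.2) and (2.3) are increasing limits of their values on finite subsets of $B$. We therefore take $B$ finite and restrict time to a set $\{0,\dots,N\}\supseteq B$. This changes neither the $r_{ts}$ nor the $m_t$, and it preserves (A1) and (A2). No constant depends on $N$.

### 6.1. Second moments

Put $\rho=1-1/M$ and
$$
|w|^2=\sum_t\frac{w_t^2}{m_t},\qquad |w|_B^2=\sum_{t\in B}\frac{w_t^2}{m_t},\qquad \bar R=\big(r_{ts}\sqrt{m_s/m_t}\big)_{t,s}.
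$$
The variables $e_t=(Y_t-\lambda_t)/\sqrt{m_t}$ are orthonormal martingale differences. By (2.1),
$$
\bar Y_t:=\frac{Y_t-m_t}{\sqrt{m_t}}=(\bar Re)_t,\qquad \frac{\lambda_t-m_t}{\sqrt{m_t}}=((\bar R-I)e)_t. \tag{6.1}
$$

**Lemma 6.1.**

*(i) We have $\sum_t(H^l)_{ts}\le M\rho^l$ and $|H^lw|^2\le M\rho^l|w|^2$.*

*(ii) The operator norms of $\bar R$ and $\bar R^{-1}$ are at most $C$. In particular, $\operatorname{var}(\sum_tw_tY_t)\le C\sum_tw_t^2m_t$.*

*(iii) If the trend is replaced by $\theta c$, $0<\theta\le1$, then $\mathbb E[1/\lambda_t]\le C/(\theta^2m_t)$, where still $m=Rc$.*

*Proof.* (i) Let $v_s=\sum_tr_{ts}\in[1,M]$. From $R=I+RH$ we get $\sum_tv_th_{ts}=v_s-1\le\rho v_s$. Iteration gives the first bound. Since $Hm\le m$, the Cauchy–Schwarz inequality yields
$$
(H^lw)_t^2\le m_t\sum_s(H^l)_{ts}\,w_s^2/m_s .
$$
Divide by $m_t$ and sum over $t$.

(ii) By (i), both $R=\sum_lH^l$ and $I-H$ are bounded for the norm $|\cdot|$. The variance bound follows from (6.1).

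(iii) The matrix $\bar R$ does not depend on $\theta$. So $\lambda_t$ has mean $\theta m_t$ and, by (6.1), variance at most $C\theta m_t$. Hence $\mathbb P(\lambda_t<\theta m_t/2)\le C/(\theta m_t)$. On this event we use $\lambda_t\ge\theta/M$. ∎

### 6.2. The effect of a change of the trend

We use the branching representation of (2.1). At time $s$ there arrive $I_s\sim\operatorname{Pois}(c_s)$ immigrants. Every individual born or arriving at time $s$ has $\operatorname{Pois}(h_{ts})$ children at time $t$. All these numbers are independent. The total numbers of individuals at the times $t$ then satisfy (2.1).

Let $\zeta_s=(\zeta_s(t))_t$ count the family founded by one individual at time $s$, including the founder. Let $\nu_s$ be the law of $(\zeta_s(t))_{t\in B}$, and put
$$
D_s=\nu_s-\delta_0,\qquad D(w)=\sum_sw_sD_s .
$$
In the convolution algebra $\ell^1(\mathbb N_0^B)$, the compound Poisson law $P_w$ equals $\exp D(w)$. Hence
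$$
P_w*P_{w'}=P_{w+w'},\qquad \frac{d}{d\tau}P_{w'+\tau w}=P_{w'+\tau w}*D(w). \tag{6.2}
$$
Write $h_{\cdot s}$ for the $s$th column of $H$. If $s\notin B$, the founder is not observed and its children act as immigrants. Thus $\nu_s=P_{h_{\cdot s}}$, and (6.2) gives
$$
D_s=\sum_th_{ts}\;D_t*\int_0^1P_{\tau h_{\cdot s}}\,d\tau,\qquad s\notin B. \tag{6.3}
$$

For a finite signed measure $\mu$ and $0<\theta\le1$, define
$$
\chi_\theta(\mu)^2=\sum_y\frac{(P_{\theta c}*\mu)(y)^2}{P_{\theta c}(y)}.
$$
Thus $\chi_\theta(\mu)$ is the $L^2$ norm of the density of $P_{\theta c}*\mu$ with respect to $P_{\theta c}$. It obeys the triangle inequality.

**Lemma 6.2.**

*(i) If $\theta+\theta'\le1$, then $\chi_{\theta+\theta'}(\mu*\mu')\le\chi_\theta(\mu)\chi_{\theta'}(\mu')$. In particular, $\chi_\theta(\mu)$ is non-increasing in $\theta$.*

*(ii) We have $\chi_\theta(D(w))\le C\theta^{-1}|w|$.*

*(iii) For finite measures $\mu_t$, we have $\chi_1\big(\sum_tD_t*\mu_t\big)^2\le C\sum_t\chi_{1/2}(\mu_t)^2/m_t$.*

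*Proof.* (i) Let $Y'$ and $Y''$ be independent processes with trends $\theta c$ and $\theta'c$. Let $f$ and $f'$ be the densities belonging to $\mu$ and $\mu'$. The density belonging to $\mu*\mu'$ is $\mathbb E[f(Y'_B)f'(Y''_B)\mid Y'_B+Y''_B]$, and Jensen's inequality applies. For the second claim take $\mu'=\delta_0$.

(ii) The probability of a complete path $y$ is $\prod_te^{-\lambda_t}\lambda_t^{y_t}/y_t!$. Its logarithmic derivative with respect to the $t$th coordinate of the trend is $y_t/\lambda_t-1$. By (6.2), the density of $P_{\theta c}*D_t$ is therefore $\mathbb E[\phi_t\mid Y'_B]$, where $\phi_t=Y'_t/\lambda'_t-1$. The $\phi_t$ are martingale differences, and by Lemma 6.1(iii),
$$
\mathbb E\phi_t^2=\mathbb E[1/\lambda_t']\le C/(\theta^2m_t).
$$
The claim follows by orthogonality and Jensen's inequality.

(iii) Take $\theta=\theta'=1/2$, and let $f_t$ be the density belonging to $\mu_t$. The density belonging to $\sum_tD_t*\mu_t$ is a conditional expectation of $\sum_t\phi_tf_t(Y''_B)$. The summands are orthogonal, because $Y'$ and $Y''$ are independent. ∎

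We measure the influence of time $s$ on $B$ by
$$
x_s=\sum_{t\in B}r_{ts}^2\,\frac{m_s}{m_t},\qquad\text{and put}\qquad S_i=\{s:x_s\ge2^{-i}\},\quad i\ge0 .
$$
Then $B\subseteq S_0$. For $i\ge1$, the points of $S_i\setminus S_{i-1}$ are said to have *level* $i$. If $x_s=0$, then $D_s=0$. The next lemma shows that a small share of the noise hides the offspring of a point of high level.

**Lemma 6.3.** *There is an integer $i_0$, depending only on $M$, such that for every $s$ of level $i>i_0$ and every $\tau\in[0,1]$,*
$$
\chi_{i^{-3}}(P_{\tau h_{\cdot s}})^2\le1+i^{-3}.
$$

*Proof.* Put $\theta=i^{-3}$. Let $f$ be the density of $P_{\theta c}*P_{\tau h_{\cdot s}}$ with respect to $P_{\theta c}$. Expectations in this proof refer to the trend $\theta c$. We bound the first and third absolute moments of $f-1$.

*First moment.* Let $V(\mu)=\sum_y|(P_{\theta c}*\mu)(y)|$. Then $V(\mu)\le\chi_\theta(\mu)$, and convolution with a probability measure does not increase $V$. Set $d_u=V(D(h_{\cdot u}))$ for $u\notin B$, and $d_u=2$ for $u\in B$. By (6.2) and (6.3),
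$$
\mathbb E|f-1|\le d_s,\qquad V(D_u)\le d_u\le2M\quad\text{for all }u .
$$
For $\varepsilon\in(0,1)$, let $G$ be the matrix with entries $g_{tu}=h_{tu}\mathbf 1(h_{tu}>\varepsilon m_t)$. Then $|h_{\cdot u}-g_{\cdot u}|^2\le\varepsilon M$, so Lemma 6.2(ii) gives
$$
d_u\le\sum_tg_{tu}d_t+C\theta^{-1}\sqrt\varepsilon,\qquad u\notin B .
$$
Iterate this inequality $J$ times, stopping whenever $B$ is reached. By Lemma 6.1(i) and (A2),
$$
d_s\le2\sum_{t\in B}\sum_{l=1}^J(G^l)_{ts}+C\rho^J+C\theta^{-1}\sqrt\varepsilon .
$$
The inner sum is at most $r_{ts}$. If it is positive, then $r_{ts}\ge(\varepsilon/M)^Jm_t$, because every nonzero entry $g_{vu}$ exceeds $\varepsilon m_v\ge\varepsilon/M$. The double sum is therefore at most
$$
(M/\varepsilon)^J\sum_{t\in B}\frac{r_{ts}^2}{m_t}=(M/\varepsilon)^J\frac{x_s}{m_s}\le M(M/\varepsilon)^J\,2^{1-i}.
$$
Choosing $J=\lceil i^{1/3}\rceil$ and $\varepsilon=e^{-J}$, we obtain $\mathbb E|f-1|\le Ci^3\exp(-i^{1/3}/C)$.

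*Third moment.* Since $P_{(1-\tau)h_{\cdot s}}(\{0\})\ge e^{-M}$, we have $P_{\tau h_{\cdot s}}\le e^MP_{h_{\cdot s}}=e^M\nu_s$. Adding one immigrant at time $s$ amounts to size-biasing $I_s$. Thus $P_{\theta c}*\nu_s$ has the density $\mathbb E[I_s/(\theta c_s)\mid Y_B]$. By (A1),
$$
\mathbb E\big(I_s/(\theta c_s)\big)^3=1+\frac3{\theta c_s}+\frac1{(\theta c_s)^2}\le C\theta^{-2}.
$$
Hence $\mathbb E|f-1|^3\le Ci^6$.

Finally, $\mathbb Ef^2-1=\mathbb E(f-1)^2\le(\mathbb E|f-1|\;\mathbb E|f-1|^3)^{1/2}$. This is at most $i^{-3}$ for large $i$. ∎

*Proof of Proposition 2.1.* We first show that
$$
\chi_1(D(w))\le C\,|Rw|_B\qquad\text{for all }w\ge0. \tag{6.4}
$$
Fix an integer $\Lambda$ with $\rho^\Lambda\le1/4$, and enlarge $i_0$ so that $i_0\ge2\Lambda$.

*Step 1: expansion.* A *path* is a sequence $u_0<u_1<\dots<u_l$ with $l\ge0$. Its *weight* is $w_{u_0}h_{u_1u_0}\cdots h_{u_lu_{l-1}}$. Start from $D(w)=\sum_uw_uD_u$ and apply (6.3) repeatedly to the factor $D_{u_l}$. Terms with $x_{u_l}=0$ vanish and are discarded. Stop a path as soon as one of the following occurs:

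(a) it is in $S_{i_0}$;

(b) for some $i>i_0$, it has made exactly $\Lambda i$ steps since its first visit to $S_i$.

Since $B\subseteq S_{i_0}$, formula (6.3) is applied only outside $B$. The expansion terminates, because paths are increasing and time is finite. We obtain
$$
D(w)=\sum_tv_t\;D_t*\mu_t .
$$
Here $v_t$ is the total weight of the stopped paths that end at $t$. The probability measure $\mu_t$ is a mixture, over these paths and over $\tau_0,\dots,\tau_{l-1}\in[0,1]$, of the laws
$$
P_{\tau_0h_{\cdot u_0}}*\dots*P_{\tau_{l-1}h_{\cdot u_{l-1}}}. \tag{6.5}
$$
An empty convolution is $\delta_0$.

*Step 2: the side branches.* By (a), the points $u_0,\dots,u_{l-1}$ all have levels greater than $i_0$. By (b), at most $\Lambda i$ of them have level $i$. Give each point of level $i$ the share $\theta=i^{-3}$. The shares add up to at most $\Lambda\sum_{i>i_0}i^{-2}\le1/2$. By Lemmas 6.2(i) and 6.3, every law $\mu$ of the form (6.5) satisfies
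$$
\chi_{1/2}(\mu)^2\le\prod_{i>i_0}(1+i^{-3})^{\Lambda i}\le e^{1/2}.
$$
By the triangle inequality, the same bound holds for $\mu_t$. Lemma 6.2(iii) now gives $\chi_1(D(w))\le C|v|$.

*Step 3: the weights.* Let $w^{(i)}_u$ be the total weight of all paths that end at $u$ and visit $S_i$ there for the first time. The stopping rule implies that, componentwise,
$$
v\le w^{(i_0)}+\sum_{i>i_0}H^{\Lambda i}w^{(i)} .
$$
A path that visits $S_i$ splits uniquely at its first visit. Hence $Rw^{(i)}\le Rw$. All terms are non-negative and $w^{(i)}$ is supported on $S_i$, so
$$
|Rw|_B^2\ge\sum_{t\in B}\frac1{m_t}\sum_ur_{tu}^2\big(w_u^{(i)}\big)^2=\sum_ux_u\frac{(w^{(i)}_u)^2}{m_u}\ge2^{-i}|w^{(i)}|^2 .
$$
Together with Lemma 6.1(i), this yields
$$
|v|\le\Big(2^{i_0/2}+\sum_{i>i_0}\big(M\,4^{-i}\,2^i\big)^{1/2}\Big)|Rw|_B\le C|Rw|_B .
$$
This proves (6.4).

To conclude, (6.2) gives
$$
\sqrt{P_{c+w}(y)}-\sqrt{P_c(y)}=\int_0^1\frac{(P_{c+\tau w}*D(w))(y)}{2\sqrt{P_{c+\tau w}(y)}}\,d\tau .
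$$
The trend $c+\tau w$ satisfies (A1), and its means are at least $m_t$. By (6.4), applied to this trend, the integrand has $\ell^2$ norm at most $C|Rw|_B$. Minkowski's inequality completes the proof. ∎

### 6.3. Proof of Theorem 2.1

Let $A=\{0,\dots,k\}$, and let $\Sigma=\bar R\bar R^T$ be the covariance matrix of $\bar Y$. Since $\bar R$ is lower triangular, $\Sigma_{BA}=\bar R_{BA}\bar R_{AA}^T$. Since $\bar R$ is non-negative with unit diagonal, $\Sigma_{BA}\ge\bar R_{BA}$ entrywise and $\Sigma_{tt}\ge1$. By Lemma 6.1(ii), $\Sigma_{tt}\le C$ and $\|\Sigma_{BA}\|_F\le C\|\bar R_{BA}\|_F$. Therefore
$$
\kappa(k,B)\asymp\|\Sigma_{BA}\|_F\asymp\|\bar R_{BA}\|_F, \tag{6.6}
$$
which is (2.3).

*Upper bound.* Let $Q_y$ be the law of $Y_B$ given $Y_A=y$. Let $\mathcal H(A,B)$ be the Hellinger distance between the law of $(Y_A,Y_B)$ and the product of its marginals. If $Y'$ is an independent copy of $Y$, convexity of $d_H^2$ gives
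$$
\mathcal H(A,B)^2\le\mathbb E\,d_H(Q_{Y_A},Q_{Y'_A})^2=2\sum_b\operatorname{var}\sqrt{Q_{Y_A}(b)} . \tag{6.7}
$$

Given $Y_A=y$, the process after time $k$ is again of the form (2.1) and satisfies (A1) and (A2). Its trend is $c_t+\sum_{s\le k}h_{ts}y_s$, and its means are $m_t(y)=\mathbb E[\lambda_t\mid Y_A=y]$. Replacing $y$ by $y+z$, where $z\ge0$, increases these means by $\sum_{s\le k}q_{ts}z_s$, where
$$
q_{ts}=\sum_{u>k}r_{tu}h_{us}\le r_{ts}. \tag{6.8}
$$
Proposition 2.1 yields
$$
d_H(Q_{y+z},Q_y)^2\le C\sum_{t\in B}\frac1{m_t(y)}\Big(\sum_{s\le k}r_{ts}z_s\Big)^2. \tag{6.9}
$$

The vector $Y_A$ is compound Poisson. The Poincaré inequality for Poisson processes (Last and Penrose, 2017, Theorem 18.7) states in this case that, for bounded $\varphi$,
$$
\operatorname{var}\varphi(Y_A)\le\sum_{u\le k}c_u\,\mathbb E\big(\varphi(Y_A+\zeta_u|_A)-\varphi(Y_A)\big)^2,
$$
where $\zeta_u$ is independent of $Y$. Apply this to $\varphi(y)=\sqrt{Q_y(b)}$ and sum over $b$. By (6.7) and (6.9),
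$$
\mathcal H(A,B)^2\le C\sum_{t\in B}\mathbb E\Big[\frac1{m_t(Y_A)}\Big]\sum_{u\le k}c_u\,\mathbb E\Big(\sum_{s\le k}r_{ts}\zeta_u(s)\Big)^2 .
$$
The sum over $u$ equals $\operatorname{var}(\sum_{s\le k}r_{ts}Y_s)$, which is at most $C\sum_{s\le k}r_{ts}^2m_s$. By Jensen's inequality and Lemma 6.1(iii), $\mathbb E[1/m_t(Y_A)]\le\mathbb E[1/\lambda_t]\le C/m_t$. Hence
$$
\beta(k,B)\le\mathcal H(A,B)\le C\kappa(k,B). \tag{6.10}
$$

*Lower bound.* By (6.6) and (6.10), the remaining assertions follow from the next lemma with $A'=A$. Its first inequality covers large $\sigma$, and its second covers bounded $\sigma$.

**Lemma 6.4.** *Let $A'\subseteq A$ and $\sigma=\|\Sigma_{BA'}\|_F>0$. Let $\beta$ be the coefficient of absolute regularity between $Y_{A'}$ and $Y_B$. Then*
$$
\beta\ge1-C\sigma^{-2}\qquad\text{and}\qquad \sigma^2\le C(1+\sigma)^2\,\beta\;\mathcal H(A',B).
$$

*Proof.* For martingale differences $\xi_j$ and $p\in\{4,8\}$, the inequalities of Burkholder and Minkowski give
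$$
\Big\|\sum_j\xi_j\Big\|_p^2\le C\sum_j\|\xi_j\|_p^2. \tag{6.11}
$$
Let $E=\max_{t\le N}\|e_t\|_8$, which is finite. The eighth central moment of $\operatorname{Pois}(\lambda)$ is at most $C(\lambda+\lambda^4)$. As $m_t\ge1/M$, it follows that $\|e_t\|_8^2\le C(1+\|\lambda_t/m_t\|_4)$. By (6.1) and (6.11), $\|\lambda_t/m_t\|_4\le1+CE$. Thus $E^2\le C(1+E)$, and so $E\le C$.

Let $P$ be the joint law of $(Y_{A'},Y_B)$, and let $P'$ be the product of its marginals. Put
$$
T=\sigma^{-1}\sum_{t\in B}\sum_{s\in A'}\Sigma_{ts}\bar Y_t\bar Y_s .
$$
The mean of $T$ is $\sigma$ under $P$ and $0$ under $P'$.

Under $P$, (6.1) gives $T=\sum_{u,v}U_{uv}e_ue_v$ for a matrix $U$ with $\|U\|_F\le C$. Hence
$$
T-\sigma=\sum_ve_v\sum_{u<v}(U_{uv}+U_{vu})e_u+\sum_uU_{uu}\Big(e_u^2-\frac{\lambda_u}{m_u}\Big)+\sum_uU_{uu}\Big(\frac{\lambda_u}{m_u}-1\Big).
$$
Each of the three terms has $L^4$ norm at most $C$. For the first, apply (6.11) with $p=4$, then Hölder's inequality, and then (6.11) with $p=8$. The second is a sum of martingale differences. By (6.1) and (A1), the third is a linear form in $e$ whose coefficient vector has Euclidean norm at most $C$.

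Under $P'$, the statistic $T$ is distributed as $\sum_{u,v}U_{uv}e_ue'_v$, with an independent copy $e'$ of $e$. Two applications of (6.11) show that its $L^4$ norm is at most $C$.

Chebyshev's inequality for the event $\{T>\sigma/2\}$ now gives the first claim. For the second, we apply the Cauchy–Schwarz inequality twice:
$$
\sigma^2\le\Big(\int|T|\,d|P-P'|\Big)^2\le2\beta\int T^2\,d|P-P'|\le2\beta\,\mathcal H(A',B)\Big(2\int T^4\,d(P+P')\Big)^{1/2}.
$$
The last factor is at most $C(1+\sigma)^2$. This proves the lemma, and with it Theorem 2.1. ∎

### 6.4. Proof of Theorem 2.2

We first note that
$$
\sum_jjh_j^2<\infty\quad\Longleftrightarrow\quad\sum_jjr_j^2<\infty. \tag{6.12}
$$
Indeed, $r_j\ge h_j$. Conversely, $r=\sum_lh^{*l}$, and subadditivity of the square root together with Young's inequality gives
$$
\|(\sqrt j\,h^{*l}_j)_j\|_{\ell^2}\le lL^{l-1}\|(\sqrt j\,h_j)_j\|_{\ell^2}.
$$

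Write $Y_t=\Pi_t(\lambda_t)$, where $\lambda_t=f_t(Y_0,\dots,Y_{t-1})$ and the $\Pi_t$ are independent Poisson processes of unit rate. By induction, $\mathbb E\lambda_t\le Kc_t/(1-L)$. For $s\le k$, let $(Y^s,\lambda^s)$ be the process obtained when $\Pi_s$ is replaced by an independent copy. Take $B=\{k+n,\dots,N\}$. Inequality (6.7) does not use linearity. Together with the Efron–Stein inequality it gives
$$
\beta(k,B)^2\le\sum_{s\le k}\mathbb E\,d_H(Q_{Y_A},Q_{Y^s_A})^2 .
$$

Fix $s$ and put $Z_u=|Y_u-Y_u^s|$. By joint convexity of $d_H^2$, we may condition further on both paths up to time $k+n-1$. The squared Hellinger distance is at most the Kullback–Leibler divergence. The divergence of $\operatorname{Pois}(\lambda)$ from $\operatorname{Pois}(\lambda')$ is at most $(\lambda-\lambda')^2/\lambda'$. The chain rule therefore yields
$$
\mathbb E\,d_H(Q_{Y_A},Q_{Y^s_A})^2\le\sum_{t\ge k+n}\frac1{c_t}\,\mathbb E\Big(\sum_{u<k+n}h_{t-u}Z_u\Big)^2. \tag{6.13}
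$$

For $u>s$, the variable $Z_u$ is conditionally Poisson distributed with mean $|\lambda_u-\lambda_u^s|\le\sum_{v<u}h_{u-v}Z_v$. Put $\eta_s=Z_s$, and $\eta_u=Z_u-|\lambda_u-\lambda^s_u|$ for $u>s$. These variables are orthogonal, and $Z_u\le\sum_{v=s}^ur_{u-v}\eta_v$. Moreover,
$$
\mathbb E\eta_s^2=2\,\mathbb E\lambda_s\le Cc_s,\qquad \mathbb E\eta_u^2=\mathbb EZ_u\le r_{u-s}\mathbb EZ_s\le Cr_{u-s}\sqrt{c_s}\quad(u>s).
$$
The non-negative inner sum in (6.13) is bounded above by a linear combination of $\eta_s,\dots,\eta_{k+n-1}$, in which $\eta_u$ has a coefficient in $[0,r_{t-u}]$. Hence
$$
\beta(k,B)^2\le C\sum_{s\le k}\sum_{t\ge k+n}\Big(r_{t-s}^2+\frac1{\sqrt{c_k}}\sum_{s<u<k+n}r_{t-u}^2\,r_{u-s}\Big).
$$
The first terms, and the terms with $u\le k$, contribute at most $CK_n^2$. The terms with $u=k+n-j>k$ give the second sum in the theorem.

If $\sum_jjh_j^2<\infty$, both parts of the bound tend to zero as $n\to\infty$, by (6.12) and dominated convergence. The convergence is uniform in $k$, since $c_k\ge c_0$. ∎

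### 6.5. Proofs of the corollaries

*Proof of Corollary 3.1.* Let $\Gamma(k,n)=\sum_{s\le k}\sum_{t\ge k+n}r_{t-s}^2m_s/m_t$ be the sum in (2.3).

(i) The sequence $m_t=\sum_{j\le t}r_jc_{t-j}$ is non-decreasing, so $\Gamma(k,n)\le K_n^2$. By dominated convergence, $m_t/c_t\to1/(1-L)$, and therefore $m_{t+1}/m_t\to1$. Fatou's lemma gives $\Gamma(k,n)\to K_n^2$ as $k\to\infty$. The assertions follow from Theorem 2.1 and (6.12).

The stationary version is obtained by admitting immigrants at all integer times. For a constant trend, the finite-dimensional laws of $(Y_{k+t})_t$ converge to those of this version in total variation as $k\to\infty$. So the upper bound carries over.

For the lower bound, apply Lemma 6.4 with $A'=\{k-J,\dots,k\}$ and $B=\{k+n,\dots,k+n+J\}$. Here $\mathcal H(A',B)\le\mathcal H(A,B)\le CK_n$ by (6.10), and
$$
\liminf_{k\to\infty}\sigma^2\ge\sum_{0\le i,j\le J}r_{n+i+j}^2 .
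$$
The right-hand side tends to $K_n^2$ as $J\to\infty$. Let first $k$ and then $J$ tend to infinity.

(ii) Here $m_{t+1}\ge gm_t$. Hence $\Gamma(k,n)\le\sum_{j\ge n}(j-n+1)r_j^2g^{-j}=O(g^{-n})$.

(iii) Splitting a path at its last point in $A$ gives $R_{BA}=(q_{ts})R_{AA}$, with $q_{ts}$ as in (6.8). Also $\sum_{s\le k}q_{ts}m_s\le m_t$. By Lemma 6.1(ii),
$$
\Gamma(k,n)\le C\sum_{t\ge k+n}\sum_{s\le k}q_{ts}^2\frac{m_s}{m_t}\le C\sum_{t\ge k+n}\max_{s\le k}r_{t-s}.
$$
This is the upper bound. For the lower bound, take $c_t=1$ for $t\ge1$ and let $c_0\to\infty$. Then
$$
\Gamma(0,n)\ge\sum_{t\ge n}\frac{r_t^2c_0}{r_tc_0+C}\longrightarrow\sum_{t\ge n}r_t .
$$
Among $l$ steps of total length $j$, one has length at least $j/l$. Hence, for $j\ge1$,
$$
r_j\le\sum_{l\ge1}lL^{l-1}\sup_{i\ge j/l}h_i. \tag{6.14}
$$
The right-hand side is non-increasing in $j$. If $(h_j)$ is non-increasing, its sum over $j$ is $\sum_ll^2L^l<\infty$.

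(iv) By (6.14) and $r_j\ge h_j$, the sequence $r_j$ is of exact order $j^{-1-\alpha}$. Now apply (i) and (iii). ∎

*Proof of Corollary 3.2.* We have $L<1$, and (3.1) holds. So the first assertion follows from Theorem 2.2.

The argument that led to (6.14) also gives
$$
\sum_{j\ge n}r_j\le\sum_{l\ge1}lL^{l-1}\sum_{j\ge n/l}h_j\le Cn^{-3/4}.
$$
Let $c_t=2^i$ if $4^i-2^i<t\le4^i$ for some $i\ge1$, and $c_t=1$ otherwise. Fix $n$, take $i$ with $2^{i-1}\ge n$, and put $k=4^i$. For $k+2^{i-1}<t\le k+2^i$ and $s=t-2^i$, we have
$$
m_t\le2^i\sum_{j\ge2^{i-1}}r_j+C\le C\,2^{i/4},\qquad m_s\ge2^i,\qquad r_{t-s}\ge2^{-3i/4}/4 .
$$
Each of these $2^{i-1}$ pairs $(s,t)$ contributes at least $2^{-3i/4}/C$ to $\Gamma(k,n)$. Hence $\Gamma(4^i,n)\ge2^{i/4}/C\to\infty$, and (2.2) gives $\beta^Y(n)=1$. ∎

*Proof of Corollary 5.1.* The error probabilities of any test add up to at least $1-d_{TV}(P_{c+w},P_c)$. The first claim thus follows from Proposition 2.1.

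The statistic $S$ has mean $0$ under the null hypothesis and $\Delta^2$ under the alternative. In both cases the mean of $Y_t$ is at most $2m_t$, so $\operatorname{var}S\le C\Delta^2$ by Lemma 6.1(ii). Chebyshev's inequality gives the second claim. ∎
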